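# HOW LARGE MUST A $\mathcal V$-STEP BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a finite convex function on $\mathbb R^n$, with $0\in\operatorname{ri}\partial f(\bar p)$ and a positive definite $\mathcal U$-Hessian at $\bar p$. Suppose that $k=\dim\mathcal U$ and $m=\dim\mathcal V$ are positive. The conceptual algorithm of Lemaréchal, Oustry and Sagastizábal obtains superlinear convergence by minimizing $f$ exactly over affine subspaces of dimension $m$. We find the least dimension with which some method converges R-superlinearly, in the number of exact minimizations, on all such functions. It is $\min\{k,m\}$ when $\mathcal U$ is given to the method, and $m$ when it is not. If the oracle discloses $f$ near every point of the subspace, it is $\min\{k,m\}$ in both cases. Below these thresholds, every method, even a randomized one, converges at best linearly on some function of the class.

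## 1. Introduction

Our subject is the price of superlinear convergence in nonsmooth convex minimization. The search for such convergence goes back at least to [8]; its history is told in [12].

We start from the following result of Lemaréchal, Oustry and Sagastizábal [9]. Let $\bar p$ minimize a convex function $f$, let $\mathcal V$ be the linear hull of $\partial f(\bar p)$, and let $\mathcal U:=\mathcal V^\perp$. The $\mathcal U$-Lagrangian associated with the subgradient $0$ is

$$L_{\mathcal U}(u):=\inf_{v\in\mathcal V}f(\bar p+u+v),\qquad u\in\mathcal U. \tag{1.1}$$

Algorithm 4.5 of [9] alternates an exact minimization along $\mathcal V$ (the $\mathcal V$-step) with a Newton step on $L_{\mathcal U}$. By Theorem 4.7 there, it converges locally superlinearly under assumption (1.2) below. It relies on two idealizations: a nonsmooth problem in $\dim\mathcal V$ variables is solved exactly, and $\mathcal U$ is known. Remark 4.6 of [9] proposes to remove the second by approximating $\mathcal U$.

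We ask how far the subproblem can be reduced, for instance to a line search, and how the answer depends on knowing $\mathcal U$. Three observations guide us.

- The $\mathcal V$-step lands in the *valley* formed by the minimizers in (1.1), a set parametrized by $\mathcal U$.
- A second set also carries very accurate information, namely $\bar p+\mathcal V$, on which $f$ has a sharp minimum. A subspace of dimension $\dim\mathcal U$ is enough to meet it.
- A subspace of dimension less than both $\dim\mathcal U$ and $\dim\mathcal V$ can be made to miss both sets.

Our main work is to turn the last observation into a lower bound. We also show that, when $\mathcal U$ is unknown, the *minimizer* on a subspace can be kept away from $\bar p+\mathcal V$ even though the subspace meets it. The contrast is greatest when $\dim\mathcal U=1$. If $\mathcal U$ is given, exact line searches then yield superlinear convergence in every dimension $n$. If it is not, exact minimization over subspaces of dimension $n-2$ is insufficient.

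Earlier positive results use additional structure or another way of counting. The $\mathcal{VU}$-algorithm of [11] is superlinear in its serious steps, under further assumptions. The methods of [10] and [6] use higher derivatives, and their bounds on all oracle calls concern finite max-functions. For sharp minima with known optimal value, [4] obtains superlinear convergence from subgradients alone.

On the negative side, the bound $\Omega(n\log(1/\varepsilon))$ of [13] was established in [3] for randomized methods and arbitrary local oracles. There each query is a single point, and the hard functions are not required to satisfy (1.2). From these two works we take the idea of disclosing a hidden parameter digit by digit. Here, however, a call may disclose $f$ along a whole subspace, and the $\mathcal U$-Lagrangian must keep a second-order expansion.

The results are stated in §2. In §3 we construct the hard functions, and in §4 we prove the lower bounds. The matching methods are in §5.

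Norms are Euclidean norms or the associated operator norms, and $x_{\mathcal S}$ is the projection of $x$ onto a subspace $\mathcal S$. We write $\bar f:=f(\bar p)$. Integers $k,m\ge1$ are fixed, $n=k+m$, and $\mathcal F$ is the class of finite convex functions on $\mathbb R^n$ having a point $\bar p$ at which

$$\begin{gathered}0\in\operatorname{ri}\partial f(\bar p),\qquad \dim\mathcal U=k,\qquad\dim\mathcal V=m,\\ L_{\mathcal U}(u)=\bar f+\tfrac12\langle Hu,u\rangle+o(\|u\|^2)\ \text{ with $H$ positive definite.}\end{gathered}\tag{1.2}$$

## 2. Subspace oracles

### 2.1. Definitions and main results

The *germ* of $f$ at $x$ is its class modulo equality in a neighbourhood of $x$. It determines $f(x)$, the whole set $\partial f(x)$, and all derivatives that exist at $x$.

**Definition 2.1.** A *query of dimension $d$* consists of an affine subspace $P$ with $\dim P\le d$ and a convex polynomial $q$ of degree at most two.

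(i) The *minimization oracle* returns the set $S:=\operatorname{Argmin}_P(f+q)$ and the germs of $f$ at its points.

(ii) The *section oracle* returns the germs of $f$ at all points of $S:=P$.

A *method* chooses each query, and a point $x_N$ after $N$ calls, from the previous answers and a random seed. Computation is free, and the dependence on the seed is assumed measurable. The method knows $k$ and $m$; we say that $\mathcal U$ is *given* if it may also depend on $\mathcal U$. It is *superlinear* if, for every $f\in\mathcal F$, $\|x_N-\bar p\|^{1/N}\to0$ almost surely. □

The section oracle can simulate the minimization oracle. The term $q$ allows tilted and proximal subproblems, such as (3.1) and (5.5) of [9]. Our upper bounds use only $q=0$.

**Theorem 2.2.** *The least $d$ for which there is a superlinear method with queries of dimension $d$ is as follows.*

| | $\mathcal U$ given | $\mathcal U$ not given |
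|---|---|---|
| minimization oracle | $\min\{k,m\}$ | $m$ |
| section oracle | $\min\{k,m\}$ | $\min\{k,m\}$ |

The lower bounds hold in a stronger form.

**Theorem 2.3.** *Consider either of the following cases:*

(i) *the section oracle, with $d<\min\{k,m\}$ and $\mathcal U$ given;*

(ii) *the minimization oracle, with $d<m$ and $\mathcal U$ not given.*

*There is a random function $f\in\mathcal F$, whose law does not depend on the method, such that every method satisfies*

$$\mathbb P\big(\|x_N-\bar p\|\le\varepsilon\big)\le C^{N+1}\varepsilon^{1/4}\qquad\text{for all }N\ge0,\ \varepsilon>0. \tag{2.1}$$

*Moreover, almost surely $\|x_N-\bar p\|\ge\tau^N$ for all large $N$. The constants $C$ and $\tau>0$ depend only on $n$.*

### 2.2. Two elementary facts

When $0\in\operatorname{ri}\partial f(\bar p)$, the subdifferential contains a ball of $\mathcal V$ centred at $0$. Hence, as in Proposition 2.4 of [9], there is $\eta>0$ with

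$$f(\bar p+u+v)\ge\bar f+\eta\|v\|\qquad(u\in\mathcal U,\ v\in\mathcal V). \tag{2.2}$$

**Lemma 2.4.** (i) *A function $f\in\mathcal F$ has bounded sublevel sets. There are $\eta,K>0$ such that, for small $u\in\mathcal U$ and $v\in\mathcal V$,*

$$\eta(\|u\|^2+\|v\|)\le f(\bar p+u+v)-\bar f\le K(\|u\|^2+\|v\|). \tag{2.3}$$

(ii) *Let $f$ be finite and convex, with $0\in\operatorname{ri}\partial f(\bar p)$ and $f(\bar p+u)=\bar f+O(\|u\|^2)$ on $\mathcal U$. For any complement $\mathcal V'$ of $\mathcal U$,*

$$L'(u):=\min_{v'\in\mathcal V'}f(\bar p+u+v')=L_{\mathcal U}(u)+O(\|u\|^3).$$

*Proof.* (i) For the lower bound, average (2.2) with $f(\bar p+u+v)\ge L_{\mathcal U}(u)$ and decrease $\eta$. Thus $\bar p$ is the only minimizer, and the sublevel sets are bounded. By (2.2), the infimum in (1.1) is attained at some $v=O(\|u\|^2)$. The upper bound follows because $f$ is locally Lipschitz.

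(ii) By (2.2), $L'(u)$ is attained at some $v'=O(\|u\|^2)$. Let $\mathcal V''$ be another complement, with marginal function $L''$. This function is convex and equals $\bar f+O(\|u\|^2)$, so its Lipschitz constant on the ball of radius $t$ is $O(t)$. Write $u+v'=u''+v''$ with $u''\in\mathcal U$ and $v''\in\mathcal V''$. Then $u''-u=O(\|u\|^2)$, whence

$$L''(u)\le L''(u'')+O(\|u\|^3)\le L'(u)+O(\|u\|^3).$$

Exchange the two complements, and take $\mathcal V''=\mathcal V$. □

## 3. A function with a hidden valley

Our model is the function $(y^4+z^2)^{1/2}$, used in [5] as an example on identifiability. It is sharp across its valley at the minimizer only. We build a function of similar shape as a supremum of convex pieces, each of which uses, away from $\bar p+\{0\}\times\mathbb R^m$, only finitely many digits of the parameters locally.

In §§3–4, points are written $(y,z)\in\mathbb R^k\times\mathbb R^m$, and $C$ denotes varying constants that depend only on $n$.

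### 3.1. Construction

Set $r_j:=4^{-j}$. For an array $t$ with entries in $[0,1)$, let $[t]_j:=r_j\lfloor t/r_j\rfloor$, entry by entry. The parameter is

$$\omega=(\gamma,\xi,\Xi,\zeta_0,\zeta_1,\dots),\qquad \gamma\in[0,1)^k,\quad \xi,\zeta_i\in[0,1)^m,\quad\Xi\in[0,1)^{m\times k}.$$

Take $\sigma=0$ in case (i) of Theorem 2.3 and $\sigma=1$ in case (ii). With a small $\kappa\in(0,1]$ to be fixed below, put

$$c_j:=\kappa[\gamma]_j,\qquad T_j:=\sigma\kappa[\Xi]_j,\qquad a_j(y):=\sigma\kappa[\xi]_{2j}+\sum_{i=1}^j(T_i-T_{i-1})(y-c_i).$$

Call $c,T,a$ the limits as $j\to\infty$. The affine maps $a_j$ and $a$ have linear parts $T_j$ and $T$. With $\rho=\rho(y):=\|y-c\|$, summing geometric series gives

$$\|c-c_j\|+\|T-T_j\|\le C\kappa r_j,\qquad\|a(y)-a_j(y)\|\le C\kappa r_j(r_j+\rho). \tag{3.1}$$

Let $\delta:=1/100$. We take $\kappa$ so small that $\|c-c_j\|\le\delta r_j$ for all $j\ge0$, and $\|a(y)\|\le\delta(1+\|y\|)$. Note that $c_0=0$.

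Next we form a Whitney-type partition of unity. Fix a semialgebraic $C^2$ function $\chi:\mathbb R^k\to[0,1]$, equal to $1$ for $\|y\|\le1/2$ and to $0$ for $\|y\|\ge1$. Set

$$\chi_0:=1,\qquad\chi_i(y):=\chi\big((y-c_i)/r_i\big)\quad(i\ge1),\qquad\beta_i:=\chi_i-\chi_{i+1}.$$

For $i\ge1$, $\chi_i=1$ where $\rho\le0.49\,r_i$, and $\chi_i=0$ where $\rho\ge1.01\,r_i$. The $\beta_i$ therefore form a partition of unity on $\mathbb R^k\setminus\{c\}$, and each point lies in at most three supports. On the support of $\beta_i$,

$$r_i\le9\rho,\qquad\|D^s\beta_i\|\le C\rho^{-s}\quad(s=0,1,2). \tag{3.2}$$

For $l\ge0$ and $y\ne c$, define

$$\begin{aligned}Q_l(y)&:=\tfrac12\sum_{i\ge0}\beta_i(y)\,\|y-c_{i+2l}\|^2,\\ w_l(y)&:=\sum_{i\ge0}\beta_i(y)\big(a_{i+2l}(y)+\kappa r_i^2[\zeta_i]_l\big),\\ w(y)&:=a(y)+\kappa\sum_{i\ge0}\beta_i(y)\,r_i^2\zeta_i,\end{aligned}$$

and set $Q_l(c):=0$ and $w_l(c)=w(c):=a(c)$. The graph of $w$ will play the role of the valley.

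**Lemma 3.1.** *One can fix $\kappa$, depending only on $n$, so that for all $\omega$, $l\ge0$, $y\neq c$ and $s=0,1,2$,*

$$\begin{gathered}\|D^s(Q_l-\tfrac12\rho^2)\|\le\delta r_l^2\rho^{2-s},\\ \|D^s(w_l-w)\|\le\delta r_l\rho^{2-s},\qquad\|D^s(w-a)\|\le\delta\rho^{2-s}.\end{gathered} \tag{3.3}$$

*In particular, $Q_l$, $w_l$ and $w$ are $C^1$ on $\mathbb R^k$.*

*Proof.* Each of the three differences has the form $\sum_i\beta_ie_i$ with $e_i$ affine. The respective $e_i$ are

$$\langle c-c_{i+2l},y-c\rangle+\tfrac12\|c-c_{i+2l}\|^2,\qquad a_{i+2l}-a+\kappa r_i^2([\zeta_i]_l-\zeta_i),\qquad\kappa r_i^2\zeta_i.$$

On the support of $\beta_i$ we have $r_{i+2l}\le9r_l^2\rho$. By (3.1), $\|D^se_i\|$ is there at most $C\kappa\rho^{2-s}$ times $r_l^2$, $r_l$ and $1$ respectively. Apply Leibniz's rule and (3.2), then decrease $\kappa$. □

Our function is

$$f=f_\omega:=\max\{\Omega,\varphi\},\qquad\varphi:=\sup_{l\ge0}\varphi_l, \tag{3.4}$$

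where

$$\varphi_l(y,z):=(1-\tfrac12r_l^2)\,Q_l(y)+r_l\|z-w_l(y)\|,\qquad\Omega(y,z):=\|z\|+2\|y\|^2-\tfrac1{16}.$$

The piece $\Omega$ prevents a subspace from collecting information at infinity.

### 3.2. Second-order behaviour

**Proposition 3.2.** *For every $\omega$, the following hold.*

(i) *The function $f$ is finite and convex.*

(ii) *$\Omega>\varphi$ where $\|y\|\ge1/4$, and $\Omega<\varphi$ where $\|y\|\le1/8$.*

(iii) *For $\|y\|\le1/8$, $\min_zf(y,z)=\frac12\|y-c\|^2$.*

(iv) *$f\in\mathcal F$, with $\bar p=(c,a(c))$, $\bar f=0$, and $\mathcal U$ the graph of $T$.*

*Proof.* Put $t:=\|z-w(y)\|$. By (3.3), $\varphi_l$ differs from $\frac12\rho^2+r_lt-\frac14r_l^2\rho^2$ by at most $2\delta r_l^2\rho^2$. Hence

$$\tfrac12\rho^2+r_lt-\tfrac13r_l^2\rho^2\le\varphi_l\le\tfrac12\rho^2+r_lt. \tag{3.5}$$

Using $l=0$ for the lower bound, and $\|w-a\|\le\delta\rho^2$, we obtain

$$\|z-a(y)\|+\tfrac17\rho^2\le\varphi\le\|z-a(y)\|+0.51\rho^2. \tag{3.6}$$

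(i) Finiteness follows from (3.6). For $\|\nu\|\le1$, the function $(1-\frac12r_l^2)Q_l-r_l\langle\nu,w_l\rangle$ is $C^1$. Away from $c$, its Hessian is at least $\frac12(1-\delta)-2\delta>\frac25$ times the identity. It is therefore convex. Adding $r_l\langle\nu,z\rangle$ and maximizing over $\nu$ gives $\varphi_l$, which is thus convex.

(ii) For $\|y\|\ge1/4$, (3.6) gives

$$\varphi\le\|z\|+\delta(1+\|y\|)+0.51(\|y\|+\delta)^2<\|z\|+\|y\|^2\le\Omega.$$

For $\|y\|\le1/8$, it gives $\varphi\ge\|z\|-2\delta>\|z\|-\frac1{32}\ge\Omega$.

(iii) Letting $l\to\infty$ in (3.5) gives $\varphi\ge\frac12\rho^2$. The upper bound in (3.5) gives equality at $z=w(y)$.

(iv) By (ii) and (3.6), $f(\bar p)=0$ and $f'(\bar p;(y,z))=\|z-Ty\|$. Thus

$$\partial f(\bar p)=\{(-T^\top\nu,\nu):\|\nu\|\le1\}.$$

This set has dimension $m$ and contains $0$ in its relative interior, and $\mathcal U$ is the graph of $T$. By (3.6), Lemma 2.4(ii) applies with $\mathcal V'=\{0\}\times\mathbb R^m$. Together with (iii), it gives $L_{\mathcal U}(y,Ty)=\frac12\|y\|^2+O(\|y\|^3)$. □

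*Remark 3.3.* When $\sigma=0$, much of $f$ is known in advance. We have $\mathcal U=\mathbb R^k\times\{0\}$, $\bar p_{\mathcal V}=0$ and $\bar f=0$. The set $\partial f(\bar p)$ is the unit ball of $\mathcal V$, and $L_{\mathcal U}(u)=\frac12\|u\|^2$ exactly for $\|u\|\le1/10$. Started at the origin, Algorithm 4.5 of [9] finds $\bar p$ at its second $\mathcal V$-step.

Case (i) of Theorem 2.3 also holds with strongly convex functions. The proof above shows that $f-\frac15\|y\|^2$ is convex, so $f+\frac12\|z\|^2$ is strongly convex. The added term changes $L_{\mathcal U}$ by $O(\|u\|^4)$ and gives the section oracle nothing new to disclose. □

### 3.3. Dependence on the parameter

For $i\ge1$, consider the open ring

$$Z_i:=\{y:\ 0.3\,r_i<\|y-c_i\|<1.5\,r_i\}.$$

It contains $\{r_i/3\le\rho\le4r_i/3\}$. Hence, for every $J\ge1$,

$$\{y:\ \|y\|\le1/4,\ \rho(y)\ge r_J\}\subset Z_1\cup\dots\cup Z_J. \tag{3.7}$$

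On $Z_i$ we have $0.29\,r_i<\rho<1.51\,r_i$, so $\chi_j=1$ for $j<i$ and $\chi_j=0$ for $j>i$. Only $\beta_{i-1}=1-\chi_i$ and $\beta_i=\chi_i$ can be nonzero there, and

$$w=a+\kappa r_i^2\big(16(1-\chi_i)\zeta_{i-1}+\chi_i\zeta_i\big)\quad\text{on }Z_i. \tag{3.8}$$

**Lemma 3.4.** (i) *On the open set where $\|z-w(y)\|>r_l\rho^2$, we have $f=\max\{\Omega,\varphi_0,\dots,\varphi_l\}$.*

(ii) *Let $J\ge i+2l$. The ring $Z_i$, and the functions $w_l,\varphi_0,\dots,\varphi_l$ for $y\in Z_i$, depend only on $[\gamma]_J$, $[\Xi]_J$, $[\xi]_{2J}$, $[\zeta_{i-1}]_l$ and $[\zeta_i]_l$.*

*Proof.* (i) If $t>r_l\rho^2$ and $j>l$, then (3.5) gives

$$\varphi_j\le\tfrac12\rho^2+\tfrac14r_lt\le\tfrac12\rho^2+\tfrac23r_lt\le\varphi_l.$$

(ii) On $Z_i$, the sums defining $Q_j$ and $w_j$ reduce to their terms of indices $i-1$ and $i$. For $j\le l$, these terms involve only the stated digits. □

## 4. The lower bounds

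We now draw all entries of $\omega$ independently and uniformly, and prove Theorem 2.3 for $f_\omega$. In case (i), $\mathcal U$ does not depend on $\omega$, so giving it conveys no information.

### 4.1. Boxes and tubes

A *box* is specified by integers $J\ge2$ (its *depth*) and $l_0,\dots,l_J\ge0$, together with values of

$$[\gamma]_J,\quad[\Xi]_J,\quad[\xi]_{2J},\quad[\zeta_0]_{l_0},\ \dots,\ [\zeta_J]_{l_J}.$$

It consists of all $\omega$ having these values. Conditionally on a box, the entries of $\omega$ remain independent and uniform on intervals. Raising some of the integers splits a box into sub-boxes; when $J$ is raised, the new $l_i$ start at $0$.

We use the following tube estimate, due to Wongkew [14]; see also Theorem 1.1 of [1]. Within a ball of radius $R$ in $\mathbb R^s$, the points at distance at most $\varepsilon$ from the zero set of a nonzero polynomial of degree at most $b$ have volume at most $C(s,b,R)\,\varepsilon$. For standard facts on semialgebraic sets, we refer to [2].

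**Lemma 4.1.** *Let $\Sigma_\pi\subset\mathbb R^s$ be the fibres of a fixed semialgebraic set, and let $R>0$. For every fibre of measure zero,*

$$\operatorname{vol}\{x:\ \|x\|\le R,\ \operatorname{dist}(x,\Sigma_\pi)\le\varepsilon\}\le C'\varepsilon,$$

*with $C'$ independent of $\pi$ and $\varepsilon$.*

*Proof.* The set is described by the signs of finitely many polynomials in $(\pi,x)$. Fix $\pi$, and multiply those that do not vanish identically in $x$. A point of $\Sigma_\pi$ where this product is nonzero is interior to $\Sigma_\pi$. So a null fibre lies in the zero set of the product, whose degree is bounded independently of $\pi$. □

### 4.2. Avoiding one query

Fix a query $(P,q)$, and let $S(\omega)$ be the set $S$ of Definition 2.1 for $f_\omega$. A box of depth $J$ is *clear at the centre* if

$$\rho(y)\ge r_J\quad\text{for every $\omega$ in the box and every }(y,z)\in S(\omega). \tag{4.1}$$

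**Lemma 4.2.** *Let $\omega$ be uniform in a box of depth $J_0$, and raise the depth to $J=J_0+h$, with $h\ge0$. In both cases of Theorem 2.3, the sub-box containing $\omega$ fails to be clear at the centre with probability at most $C4^{-h}$.*

*Proof. Case* (i). If (4.1) fails, then $c$ is within $2r_J$ of the projection of $P$ onto $\mathbb R^k$. This projection lies in a hyperplane, because $d<k$. Since $c$ is uniform in a cube of side $\kappa r_{J_0}$, the bound follows.

*Case* (ii). For an affine map $A:\mathbb R^k\to\mathbb R^m$, put $G_A(y,z):=\|z-A(y)\|$. Let $\Sigma$ be the set of pairs $(y,A)$ such that

- either $(y,A(y))\in P$,
- or some point $(y,z)$ minimizes $G_A+q$ on $P$.

*(a) The set $\Sigma$ has measure zero.* Call $A$ *skew* if the map $(y,z)\mapsto z-A(y)$ is injective and nowhere zero on $P$. This amounts to the linear independence of $\dim P+1$ vectors that depend affinely on $A$. Geometrically, it means that $P$ and the graph of $A$ share no point and no direction.

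Since $k+\dim P<n$, the $k$-dimensional affine subspaces with this property form a nonempty open set. Graphs are dense among such subspaces, so one skew $A$ exists. Some minor is then a nonzero polynomial in $A$, and almost every $A$ is skew.

The Euclidean norm is strictly convex on an affine subspace that misses $0$. For skew $A$, the function $G_A+q$ is therefore strictly convex on $P$, and at most one $y$ has $(y,A)\in\Sigma$. Fubini's theorem proves (a).

*(b) Failure places $(c,a)$ near $\Sigma$.* Suppose that $\omega'$ lies in the sub-box of $\omega$, and that $(y,z)\in S(\omega')$ satisfies $\rho':=\|y-c'\|<r_J$. Primes refer to $\omega'$. We claim that there is $A$ with

$$(y,A)\in\Sigma,\qquad\|A(y)-a'(y)\|\le2\rho'^2,\qquad\|DA-T'\|\le2\rho'. \tag{4.2}$$

If $\|z-w'(y)\|\le\rho'^2$, add to $a'$ the constant that makes $A(y)=z$.

Otherwise, note that $\|y\|\le\delta+r_2<1/8$. By Proposition 3.2(ii) and Lemma 3.4(i), $f_{\omega'}=\varphi_0'$ near $(y,z)$. By (3.3), $z\ne w_0'(y)$. Let $\nu$ be the unit vector along $z-w_0'(y)$, and define $A$ by

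$$A(y):=w_0'(y),\qquad DA:=Dw_0'(y)-\tfrac12\,\nu\,\nabla Q_0'(y)^\top.$$

Then $G_A$ and $\varphi_0'$ are differentiable at $(y,z)$ with the same gradient. By convexity, $(y,z)$ also minimizes $G_A+q$ on $P$. In both situations, the bounds in (4.2) follow from (3.3).

The parameters $\omega$ and $\omega'$ have the same $c_J$ and $a_J$. From (3.1) and (4.2),

$$\|y-c\|+\|DA-T\|\le Cr_J,\qquad\|A(y)-a(y)\|\le Cr_J^2.$$

With $r:=r_{J_0}$, it follows that $\|(A-a)(c_{J_0})\|\le Cr_Jr$.

*(c) Rescaling.* Consider the affine bijection

$$\Lambda(y,A):=\left(\frac{y-c_{J_0}}r,\ \frac{DA-T_{J_0}}r,\ \frac{(A-a_{J_0})(c_{J_0})}{r^2}\right),$$

which is determined by the initial box. By (b), failure implies that $\Lambda(c,a)$ is within $C4^{-h}$ of $\Lambda(\Sigma)$.

The first two components of $\Lambda(c,a)$ are independent and uniform in cubes of side $\kappa$. Given these, the third is uniform in a cube of side $\kappa$, owing to the remaining digits of $\xi$. So $\Lambda(c,a)$ has density at most $C$, and by (3.1) its norm is at most $C$.

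By the Tarski–Seidenberg theorem, the sets $\Lambda(\Sigma)$ are fibres of one semialgebraic set, with parameters $P,q,r,c_{J_0},a_{J_0}$. In view of (a), Lemma 4.1 completes the proof. □

We turn to the valley. Consider a box with $J\ge i+2l$ and $l_{i-1}=l_i=l$. It is *clear on $Z_i$ at level $l$* if

$$\|z-w(y)\|>r_l\rho(y)^2\quad\text{for every $\omega$ in the box and every }(y,z)\in P\text{ with }y\in Z_i. \tag{4.3}$$

**Lemma 4.3.** *Assume $d<m$. Let $\omega$ be uniform in a box of depth $J\ge i\ge1$. Put $l^\circ:=\max\{l_{i-1},l_i\}$ and $l:=l^\circ+h$, with $h\ge0$. Raise $l_{i-1}$ and $l_i$ to $l$, and the depth to $\max\{J,i+2l\}$. The sub-box containing $\omega$ fails to be clear on $Z_i$ at level $l$ with probability at most $C4^{-h}$.*

*Proof.* Suppose that (4.3) fails for some $\omega'$ in this sub-box and some $(y,z)$. By Lemma 3.4(ii), $w_l(y)$ is the same for $\omega$ and $\omega'$. Both have $\rho(y)\le2r_i$. Hence (3.3) gives, for $\omega$ itself,

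$$\|e\|\le Cr_l,\qquad\text{where } e:=\frac{z-w(y)}{\kappa r_i^2}.$$

Let $\Sigma\subset\mathbb R^m\times\mathbb R^m$ consist of the pairs $(\zeta,\tilde\zeta)$ for which some $(y,z)\in P$ satisfies

$$z=a(y)+\kappa r_i^2\big(16(1-\chi_i(y))\zeta+\chi_i(y)\tilde\zeta\big).$$

For each point of $P$, these pairs form an affine subspace of dimension $m$. Thus $\Sigma$ is semialgebraic, of dimension at most $d+m<2m$. By (3.8), it contains $(\zeta_{i-1}+e/16,\ \zeta_i+e)$. So failure puts $(\zeta_{i-1},\zeta_i)$ within $Cr_l$ of $\Sigma$.

Now condition on $\gamma,\xi,\Xi$, which fixes $\Sigma$, and on $[\zeta_{i-1}]_{l^\circ}$ and $[\zeta_i]_{l^\circ}$. The pair $(\zeta_{i-1},\zeta_i)$ is uniform in a cube of side $r_{l^\circ}$. Rescale this cube to the unit cube. Since $\chi$ is fixed and semialgebraic, the rescaled sets $\Sigma$ are fibres of one semialgebraic set. Apply Lemma 4.1. □

### 4.3. Proof of Theorem 2.3

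By conditioning on the seed, it suffices to prove (2.1) for a deterministic method. We construct boxes $B_0\supset B_1\supset\cdots$ containing $\omega$, such that the first $N$ answers are constant on $B_N$. The box $B_0$ has depth $2$ and all $l_i=0$.

Given $B_N$, the next query is determined. We refine the box in three stages, always keeping the sub-box that contains $\omega$.

1. Raise the depth one unit at a time until the box is clear at the centre. Call $J_*$ the depth reached.
2. For each odd $i\le J_*$ in turn, perform the refinement of Lemma 4.3 with $h=0,1,\dots$ until the box is clear on $Z_i$.
3. Do the same for each even $i$ with $2\le i\le J_*$.

The result is $B_{N+1}$. Each decision depends only on the boxes already met. Conditionally on the past, $\omega$ is therefore always uniform in the current box. By Lemmas 4.2 and 4.3, the final value of $h$ in each loop satisfies, conditionally on the past,

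$$\mathbb P(h>j)\le C4^{-j},\qquad\text{hence}\qquad\mathbb E\,2^h\le C. \tag{4.4}$$

In particular, all loops end almost surely.

*(a) The answer is constant on $B_{N+1}$.* Property (4.1) with $J_*$, and each property (4.3) at the level where it was obtained, pass to sub-boxes. Take $\omega,\omega'\in B_{N+1}$ and $x=(y,z)\in S(\omega)$.

If $\|y\|\ge1/4$, both functions equal $\Omega$ near $x$. Otherwise (4.1) and (3.7) give $y\in Z_i$ for some $i\le J_*$. Then (4.3) and Lemma 3.4 show that $f_\omega=f_{\omega'}$ near $x$.

This settles case (i). In case (ii), it shows that $x$ is a local, hence global, minimizer of $f_{\omega'}+q$ on $P$. By symmetry, $S(\omega)=S(\omega')$, with the same germs.

*(b) The depth grows slowly.* One query may cross all the rings, so their number must not enter the estimate. We give a box the weight

$$\Phi:=\sum_{i=0}^J2^{i/2+l_i}\ \ge\ 2^{J/2}.$$

Raising the depth to $J'$ adds less than $4\cdot2^{J'/2}$. Stage 1 therefore adds at most $4\cdot2^h\Phi$.

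The treatment of ring $i$, ending at level $l=l^\circ+h$, changes two terms and may raise the depth to $i+2l$. It adds at most

$$6\cdot2^{i/2+l}\le9\cdot2^h\big(2^{(i-1)/2+l_{i-1}}+2^{i/2+l_i}\big),$$

where $l_{i-1}$ and $l_i$ are the values before the treatment. Within stage 2, and within stage 3, the pairs $\{i-1,i\}$ are disjoint. These values are thus the ones at the start of the stage, and the brackets add up to at most the weight at that time.

By (4.4), each stage multiplies the expected weight by at most $C$. Consequently,

$$\mathbb E\,\Phi(B_N)\le C^{N+1}. \tag{4.5}$$

*(c) The error bound.* By (a), $x_N$ is constant on $B_N$. If $J$ is the depth of this box, the first coordinate of $\bar p$ is uniform in an interval of length $\kappa4^{-J}$. Hence

$$\mathbb P\big(\|x_N-\bar p\|\le\varepsilon\mid B_N\big)\le\min\{1,\,2\varepsilon4^J/\kappa\}\le(2\varepsilon/\kappa)^{1/4}\,2^{J/2}\le C\varepsilon^{1/4}\Phi(B_N).$$

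With (4.5), this proves (2.1).

Finally, take $\tau:=(2C)^{-4}$, with $C$ as in (2.1). For $\varepsilon=\tau^N$ the bound is $C2^{-N}$, and the Borel–Cantelli lemma gives the last assertion. □

## 5. Superlinear schemes at the thresholds

It remains to prove the upper bounds in Theorem 2.2. The schemes below are local, and one has a tuning parameter. We first explain why this is enough.

Call a procedure *fast* on $f$ if the least value $f_N$ among its iterates after $N$ calls satisfies $(f_N-\bar f)^{1/N}\to0$. Suppose that, in a countable family of procedures, at least one is fast on each $f\in\mathcal F$. Give the $j$th procedure the calls numbered $2^{j-1}$ modulo $2^j$, stop any procedure that meets an undefined operation, and output the best iterate. By Lemma 2.4(i), this is a superlinear method.

### 5.1. Subspaces of dimension $m$

The first scheme is Algorithm 4.5 of [9], with an arbitrary complement in place of $\mathcal V$ and Steffensen's finite differences in place of the $\mathcal U$-Hessian.

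**Proposition 5.1.** *There is a superlinear method that uses the minimization oracle with $d=m$ and is not given $\mathcal U$.*

*Proof.* Let $\mathcal V'$ be a complement of $\mathcal U$, and put $M(y):=\min_{y+\mathcal V'}f$ for $y\in Y:=\mathcal V'^\perp$. Projection onto $Y$ is an isomorphism from $\mathcal U$ to $Y$. By Lemma 2.4, $M$ has a second-order expansion at its minimizer $\bar y:=\bar p_Y$, with a positive definite matrix $H'$. For a convex function this is equivalent (see (3.9) in [9]) to

$$s=H'(y-\bar y)+o(\|y-\bar y\|)\quad\text{uniformly for }s\in\partial M(y). \tag{5.1}$$

One call on $y+\mathcal V'$ provides such an $s$: at a minimizer, take a subgradient of $f$ that lies in $Y$. If $s=0$, this minimizer is $\bar p$.

Otherwise obtain $s_j\in\partial M(y+\|s\|e_j)$ for an orthonormal basis $e_1,\dots,e_k$ of $Y$. Define $G$ by $Ge_j:=(s_j-s)/\|s\|$, and set $y_+:=y-G^{-1}s$. By (5.1), $\|s\|$ is of the same order as $\|y-\bar y\|$. Thus $G=H'+o(1)$ and $y_+-\bar y=o(\|y-\bar y\|)$.

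A cycle costs $k+1$ calls, so the procedure is fast when started near $\bar y$. Some coordinate subspace of dimension $m$ is a complement of $\mathcal U$. It suffices to run all of them, from all rational starting points. □

### 5.2. Subspaces of dimension $k$

The second scheme exchanges the two spaces: it works exactly along $\mathcal U$ and uses cutting planes [7] along $\mathcal V$. As in [4], the gain comes from the accuracy of linearizations near a sharp minimum.

There are two variants. Variant (a) uses the minimization oracle, with $\mathcal U$ given. Variant (b) uses the section oracle, with $\mathcal U$ not given.

A *certificate* is a pair $(x,\Delta)$ with $f(x)-\bar f\le\Delta$. Fix an integer $R$ and a finite set $E$ of unit vectors that is $1/R$-dense in the unit sphere of $\mathbb R^n$.

**Algorithm 5.2.** Given $(x,\Delta)$ with $\Delta>0$, set $x_e:=x+R\Delta e$ for $e\in E$. Let $D$ be the closed ball of centre $x$ and radius $R\sqrt\Delta$.

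*Direction.* In variant (a), set $\mathcal U':=\mathcal U$. In variant (b), obtain $g_e\in\partial f(x_e)$, and choose a $k$-dimensional subspace $\mathcal U'$ minimizing $\max_e\|(g_e)_{\mathcal U'}\|$.

*Model.* Call the oracle on each $P_e:=x_e+\mathcal U'$. In variant (a), keep for each $e$ one linearization of $f$ at a minimizer on $P_e$, with slope in $\mathcal V$. In variant (b), keep all linearizations at all points of the $P_e$. Let $\mu\le f$ be their supremum, and set $\mu_*:=\min_D\mu$.

*Update.* Choose a $k$-dimensional affine subspace $P$ minimizing

$$\max_{x'\in D}\big\{\operatorname{dist}(x',P)-R(\mu(x')-\mu_*)\big\}. \tag{5.2}$$

Let $x_+$ minimize $f$ on $P$, and set $\Delta_+:=f(x_+)-\mu_*$.

**Proposition 5.3.** *Let $f\in\mathcal F$, and fix $R$ large enough. In both variants, if $(x,\Delta)$ is a certificate with $\Delta$ small, then $(x_+,\Delta_+)$ is a certificate. Moreover, $\Delta_+=o(\Delta)$ uniformly in $x$.*

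*Proof.* Here $C$ depends on $f$, but not on $R$, $x$ or $\Delta$. The number $\Delta$ is small in terms of $R$, and $o(\cdot)$ refers to $\Delta\to0$ with $R$ fixed. By Lemma 2.4(i),

$$\|(x-\bar p)_{\mathcal U}\|\le C\sqrt\Delta,\qquad\|(x-\bar p)_{\mathcal V}\|\le C\Delta. \tag{5.3}$$

For large $R$ we have $\bar p\in D$. Hence $\mu_*\le\bar f$, and $(x_+,\Delta_+)$ is a certificate.

*The direction.* Consider variant (b). For $u\in\mathcal U$ of norm $\sqrt{R\Delta}$, (2.3) gives

$$\langle g_e,u\rangle\le f(x_e+u)-\bar f\le CR\Delta.$$

Thus $\|(g_e)_{\mathcal U}\|\le C\sqrt{R\Delta}$. By the choice of $\mathcal U'$, the same bound holds for $(g_e)_{\mathcal U'}$. On the other hand, $\|g_e\|\le C$ and

$$\langle g_e,e\rangle\ge\frac{f(x_e)-f(x)}{R\Delta}\ge\eta\|e_{\mathcal V}\|-\frac CR.$$

For large $R$, each $v\in\mathcal V$ therefore has some $e\in E$ with $\langle g_e,v\rangle\ge\frac\eta2\|v\|$. Taking $v=u'_{\mathcal V}=u'-u'_{\mathcal U}$ with $u'\in\mathcal U'$, we get $\|u'_{\mathcal V}\|\le C\sqrt{R\Delta}\,\|u'\|$.

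So $\mathcal U'$ is the graph of a linear map $\mathcal U\to\mathcal V$ of norm at most $C\sqrt{R\Delta}$. This also holds, trivially, in variant (a). By (5.3), $P_e$ meets $\bar p+\mathcal V$ at a point $\bar p+v_e$ with

$$\|v_e-R\Delta e_{\mathcal V}\|\le C\sqrt R\,\Delta. \tag{5.4}$$

*The model.* For $v\in\mathcal V$, put $\psi(v):=\min_{u\in\mathcal U}f(\bar p+u+v)$ in variant (a), and $\psi(v):=f(\bar p+v)$ in variant (b). This function is finite and convex, with $\psi(0)=\bar f$ and $\psi(v)\ge\bar f+\eta\|v\|$.

For each $e$, the model contains a linearization $\ell_e$, of slope $s_e$, such that $v\mapsto\ell_e(\bar p+v)$ supports $\psi$ at $v_e$. In particular, $\|(s_e)_{\mathcal V}\|\le C$. Since $\psi(v)=\bar f+\psi'(0;v)+o(\|v\|)$,

$$0\le\varepsilon_e:=\bar f-\ell_e(\bar p)\le\psi(2v_e)-2\psi(v_e)+\psi(0)=o(\Delta).$$

From $\ell_e\le f$ and (2.3), we have $\langle s_e,u\rangle\le\varepsilon_e+K\|u\|^2$ for small $u\in\mathcal U$. Hence $\|(s_e)_{\mathcal U}\|\le C\sqrt{\varepsilon_e}=o(\sqrt\Delta)$.

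Furthermore, $\langle s_e,v_e\rangle=\psi(v_e)-\ell_e(\bar p)\ge\eta\|v_e\|$. By (5.4), every unit vector of $\mathcal V$ is within $C/\sqrt R$ of some $v_e/(R\Delta)$. For large $R$, it follows that $\max_e\langle s_e,v\rangle\ge\frac\eta2\|v\|$ on $\mathcal V$. Altogether,

$$\mu(x')\ge\bar f+\tfrac\eta2\operatorname{dist}(x',\bar p+\mathcal U)-o(\Delta)\qquad\text{for all }x'\in D. \tag{5.5}$$

*The update.* By (5.5), $\bar f-\mu_*=o(\Delta)$. If $R\ge2/\eta$, then (5.5) and $\mu_*\le\bar f$ show that $\bar p+\mathcal U$ makes (5.2) at most $o(\Delta)$. The chosen $P$ does at least as well. Taking $x'=\bar p$ in (5.2) gives

$$\operatorname{dist}(\bar p,P)\le o(\Delta)+R(\bar f-\mu_*)=o(\Delta).$$

Since $f$ is locally Lipschitz, $f(x_+)-\bar f=o(\Delta)$. Hence $\Delta_+=o(\Delta)$. □

*Proof of Theorem 2.2.* A cycle of Algorithm 5.2 makes at most $2|E|+1$ calls of dimension $k$. By Proposition 5.3, its iteration is fast for some integer $R$ and some rational initial pair $(x,\Delta)$. Running all these choices gives a superlinear method in each variant. With Proposition 5.1, this provides the four upper bounds.

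Theorem 2.3(i) excludes $d<\min\{k,m\}$ in all four settings. Theorem 2.3(ii) excludes $d<m$ for the minimization oracle when $\mathcal U$ is not given. For a randomized method, Fubini's theorem supplies a fixed $f_\omega$ on which it fails almost surely. □

## 6. Conclusion

Under the assumptions of Theorem 4.7 of [9], with $\mathcal U$ and $\mathcal V$ nonzero, the two idealizations of the conceptual algorithm are tied to each other.

- With exact minimizations of dimension $\dim\mathcal V$, neither $\mathcal U$ nor the $\mathcal U$-Hessian needs to be known.
- When $\mathcal U$ is given, the dimension can be lowered to $\min\{\dim\mathcal U,\dim\mathcal V\}$. It cannot be lowered further, even if $f$ is disclosed near every point of each subspace.
- For $\dim\mathcal U\le d<\dim\mathcal V$, no approximation of $\mathcal U$ computed from the minimization oracle can take the place of $\mathcal U$ itself.

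These statements concern the whole class $\mathcal F$ and count oracle calls only. The functions (3.4) have infinitely many pieces, so the lower bounds do not restrict methods designed for finite max-functions or maximum eigenvalue functions. We have not tried to optimize the dependence of $\tau$ on $n$.
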